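\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\allowdisplaybreaks

\title{\bf Point-Process Topic Model for Dependent Word Embeddings: Minimax Rates without the Poisson Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the topic model of Austern, Guo, Ke and Liu, each of $n$ documents is a Poisson process of about $N$ word embeddings in $[0,1]^d$, and its intensity mixes $K$ topic densities that are $\beta$-H\"older smooth. Their rate is optimal for $\beta\le1$, and Fan, Ke and Shi have since found the optimal $L^2$ rate for all $\beta$. Both results need independent embeddings within a document, although contextualized embeddings are computed from one another.

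We remove this assumption. A document may be any point process, subject to a bound $v(h)$ on the variance of local averages at scale $h$ and a bound $\eta\in[0,\infty]$ on the covariance between distant regions. We propose an instrumental-variable estimator and show that, for every $\beta>0$, the minimax sup-norm rate is
\[
\inf_{0<h\le1}\Bigl\{h^\beta+\sqrt{v(h)\log(n)/n}+\min\bigl(\eta,\sqrt{v(h)v(1)}\,\bigr)\Bigr\},
\]
with no logarithmic gap. When the variances have the Poisson order, short-range dependence costs nothing, while unrestricted dependence adds a floor $N^{-2\beta/(2\beta+d)}$ that no number of documents removes. The floor is present even when the corpus has exactly the distribution of a Poisson-process topic model with random weights.
\end{abstract}

\section{Introduction}

Topic models \cite{blei} describe each document of a corpus as a mixture of a few themes. Austern, Guo, Ke and Liu \cite{agkl} carried this idea over to the contextualized word embeddings of a pre-trained language model. Document $i$ becomes a collection of vectors $z_{i1},\ldots,z_{iN_i}$ in $\cZ=[0,1]^d$, the topics are probability densities $\cA_1,\ldots,\cA_K$ on $\cZ$, and for every bounded $f$,
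\begin{equation}\label{model}
\E\sum_{j=1}^{N_i}f(z_{ij})=N\int_\cZ f(z)\Omega_i(z)\,dz,\qquad\text{with}\quad \Omega_i=\sum_{k=1}^Kw_i(k)\cA_k .
\end{equation}
Here $N$ is the expected document length, $w_i$ is an unknown probability vector, and the $n$ documents are independent. Their Poisson-Process Topic Model (PPTM) assumes in addition that each document is a Poisson process.

The main theorem of \cite{agkl} concerns $\beta$-H\"older topics with anchor regions and $N\ge\log^3(n)$. It bounds the sup-norm error of their estimator TRACE, away from the boundary of $\cZ$, by
\begin{equation}\label{trace}
C\Bigl(\frac{\log n}{Nn}\Bigr)^{\theta^*},\qquad
\theta^*=\begin{cases}\frac{\beta\wedge1}{2(\beta\wedge1)+d},&\beta<d+1,\\[2pt] \frac{2\beta}{(4+d)\beta+d(d+1)},&\beta\ge d+1.\end{cases}
\end{equation}
Their lower bound has exponent $\beta/(2\beta+d)$, which exceeds $\theta^*$ when $\beta>1$.

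The two parts of PPTM have different standing. Equation \eqref{model} defines the topics. The Poisson assumption is a convenience, and it is hard to defend: self-attention computes each embedding from the whole document, and words tend to recur in bursts \cite{madsen}. Cox processes are suggested in \cite{agkl} as an extension but are not analyzed. We ask how accurately the topics in \eqref{model} can be estimated when the dependence within documents is unknown.

\subsection{Our Results and Contributions}

We summarize the dependence by two quantities. The \emph{variance profile} $v(h)$ bounds the variance of a local average at scale $h$ in one document. The \emph{long-range covariance} $\eta$ bounds the covariance between regions of $\cZ$ that are at least a small fixed distance $\epsilon$ apart. PPTM has $v(h)=1/(Nh^d)$ and $\eta=0$. Define
\begin{equation}\label{rate}
\psi_n=\inf_{0<h\le1}\{h^\beta+\sigma(h)\},\qquad \sigma(h)=\sqrt{\frac{v(h)\log n}{n}}+\vartheta(h),\qquad \vartheta(h)=\min\bigl\{\eta,\sqrt{v(h)v(1)}\bigr\}.
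\end{equation}
Our main result (Theorems~\ref{thm:UB} and \ref{thm:LB}) is that $\psi_n$ is the minimax sup-norm rate, up to constants, for all $\beta>0$, all admissible $v$ and all $\eta\in[0,\infty]$. Table~\ref{tab} lists the resulting error bounds in five examples.

\begin{table}[ht]
\centering
\caption{Error rates of our estimator. The examples are defined in Lemma~\ref{lem:examples}.}\label{tab}
\smallskip
\begin{tabular}{ll}
\toprule
Law of a document & Sup-norm error\\
\midrule
Poisson process (PPTM) & $(\frac{\log n}{Nn})^{\frac{\beta}{2\beta+d}}$\\[3pt]
Clusters of size $\le b$ and diameter $<\epsilon$ & $(\frac{b\log n}{Nn})^{\frac{\beta}{2\beta+d}}$\\[3pt]
Clusters of size $\le b$ and any diameter & $(\frac{b\log n}{Nn})^{\frac{\beta}{2\beta+d}}+\frac bN$\\[3pt]
Cox process, covariance $\le\delta\|x-y\|^{-\alpha}$ & $(\frac{\log n}{Nn})^{\frac{\beta}{2\beta+d}}+(\frac{\delta\log n}{n})^{\frac{\beta}{2\beta+\alpha}}+\delta$\\[3pt]
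Any process with Poisson-order variance & $(\frac{\log n}{Nn})^{\frac{\beta}{2\beta+d}}+N^{-\frac{2\beta}{2\beta+d}}$\\
\bottomrule
\end{tabular}
\end{table}

The first row already improves \eqref{trace}. It has the optimal exponent and logarithmic factor for every $\beta$, holds up to the boundary, needs only $N\ge1$ and one anchor \emph{point} per topic, and is attained without knowing $\beta$. The last row shows that a variance bound alone yields the Poisson rate if and only if $n=O(N\log n)$.

The term $\vartheta$ does not decrease with $n$, because it comes from a failure of identifiability. Theorem~\ref{thm:twin} constructs two models with different topics that generate exactly the same distribution of the corpus. When $v(h)=1/(Nh^d)$, one of the two is a PPTM. No goodness-of-fit test of the Poisson assumption can therefore protect against this error.

\subsection{Comparison with Existing Studies}

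The closest work after \cite{agkl} is by Fan, Ke and Shi \cite{fks}. For i.i.d.\ embeddings within each document, they obtain the minimax integrated squared error $K(K/(Nn))^{2\beta/(2\beta+d)}$ over Nikol'ski classes, for all $\beta>0$ and with $K$ allowed to grow. Thus the exponent $\beta/(2\beta+d)$ under independence is theirs. So is the idea, which we use, of multiplying a kernel average by a coarse histogram from the same document. They remove the bias of this product by deleting the pairs in which a word meets itself, a step justified by independence. We keep $K$ fixed, use the sup-norm, and drop independence. To our knowledge, no rates were known for this problem under dependence.

Several ingredients of our method come from other areas. Descary and Panaretos \cite{dp} discard a band around the diagonal of a covariance kernel to separate a smooth low-rank signal from locally correlated noise, and instrumental variables were used in factor analysis by Madansky \cite{madansky}. The simplex geometry of anchor words appears in \cite{agm,kw}, and the maximum-volume rule in \cite{winter}. Taking a median of block estimates is a standard response to weak moment assumptions \cite{minsker}; see \cite{humbert} for density estimation. Our bandwidth rule is a version of the Goldenshluger--Lepski method \cite{gl}.

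Our non-identifiability result is related to Reiers{\o}l's \cite{reiersol}, in which the slope of an errors-in-variables model is lost when the regressor and errors are Gaussian. Topic weights are bounded and documents are point processes, so that example does not apply. We replace the Gaussian law by an exchangeable pair with linear regression, in the sense of Stein \cite{stein}, whose steps are driven by the noise in the document itself.

\medskip
{\bf Paper Outline:} Section~\ref{sec:model} introduces the model, and Section~\ref{sec:method} the estimator. Section~\ref{sec:theory} gives the upper and lower bounds, and Section~\ref{sec:disc} discusses what remains open. All proofs are in the appendix.

\section{The Dependence Model: Definition, Examples, and Interpretation}\label{sec:model}

Distances in $\cZ$ are in the maximum norm, and cubes are axis-parallel. For other vectors and for matrices, $\|\cdot\|$ is the Euclidean or spectral norm. For a function $\Omega$ we write $\Omega(f)=\int f\Omega$, and we put $\cA=(\cA_1,\ldots,\cA_K)'$. Let
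\[
Y_i(f)=\frac1N\sum_{j=1}^{N_i}f(z_{ij}),\qquad |Y_i|=\frac{N_i}{N},
\]
so that \eqref{model} reads $\E Y_i(f)=\Omega_i(f)$. Repeated embeddings are allowed.

A measurable function $f$ is an \emph{$h$-probe} if it vanishes outside a cube of side $h$ and $|f|\le h^{-d}$. Then $\|f\|_1\le1$ and $\|f\|_2^2\le h^{-d}$. Two functions are \emph{separated} if the sets on which they are nonzero are at distance at least $\epsilon$, where $\epsilon\in(0,1/7]$ is a fixed constant. A function $v$ on $(0,1]$ is \emph{admissible} if
\begin{equation}\label{adm}
v(h)\text{ is non-increasing},\qquad h^dv(h)\text{ is non-decreasing},\qquad 1/N\le h^dv(h)\le1 .
\end{equation}
The two extremes in \eqref{adm} correspond to $N$ independent words and to one word repeated $N$ times.

\begin{assumption}[Variance profile]\label{as:var}
For an admissible $v$, all $i$, all $h\in(0,1]$ and all $h$-probes $f$,
\[
\E\bigl[(1+|Y_i|)^2\{Y_i(f)-\Omega_i(f)\}^2\bigr]\le c_0v(h).
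\]
\end{assumption}

\begin{assumption}[Long-range covariance]\label{as:cov}
For all $i$ and all bounded separated $f,g$,
\[
|\Cov(Y_i(f),Y_i(g))|\le c_0\,\eta\,\|f\|_1\|g\|_\infty .
\]
\end{assumption}

The factor $(1+|Y_i|)^2$ only guards against very long documents. If $N_i=O(N)$, Assumption~\ref{as:var} is a plain variance bound. The value $\eta=\infty$ means that Assumption~\ref{as:cov} is not imposed. Both $v$ and $\eta$ may depend on $n$ and $N$, and the form of the dependence may differ across documents.

Recall that a \emph{Poisson cluster process} is the union of the finite point sets, called clusters, that are drawn from a Poisson process on the space of finite point sets \cite{lp}.

\begin{lemma}\label{lem:examples}
Suppose \eqref{model} holds, $\Omega_i\le c_1$ and $1\le b\le N$. Assumptions~\ref{as:var}--\ref{as:cov} hold in the following cases, with $c_0$ depending only on $(c_1,d,\epsilon,\alpha)$.
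\begin{itemize}
\item[(a)] Each document is a Poisson cluster process whose clusters have at most $b$ points. Then $v(h)=b/(Nh^d)$ and $\eta=b/N$. If all clusters have diameter less than $\epsilon$, then $\eta=0$. The case $b=1$ is PPTM.
\item[(b)] Each document is a Cox process with intensity $N\Lambda_i$, where $\Lambda_i$ is a random density with $|\Cov(\Lambda_i(x),\Lambda_i(y))|\le\delta\|x-y\|^{-\alpha}$ for some $\delta\le1$ and $0\le\alpha<d$. Then $v(h)=\max\{1/(Nh^d),\delta h^{-\alpha}\}$ and $\eta=\delta$.
\item[(c)] Each document has $N$ words, and the matrix of maximal correlations between them has row sums at most $b$. Then $v(h)=b/(Nh^d)$ and $\eta=\infty$.
\end{itemize}
\end{lemma}

{\bf Remark 1}: Range refers to distance in the embedding space. We never use the order of the words. A word that is repeated with similar embeddings creates short-range dependence, however far apart its occurrences are in the text.

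\section{Estimating Topics with Distant Hyperwords as Instruments}\label{sec:method}

We first estimate a linear transform $F(z)=H\cA(z)$ of the topics, uniformly in $z$. We then undo the transform by vertex hunting.

\subsection{Instrumental-Variable Regression on Hyperword Counts}

Let $1/\epsilon$ be a multiple of $7$. Partition $\cZ$ into cubes $\cR_m$ of side $\epsilon$, indexed by $m\in\{0,\ldots,1/\epsilon-1\}^d$. Following \cite{agkl} we call them hyperwords, but their number does not grow with $n$. Let $I_0,I_1,I_2$ be the sets of indices with $m_1\equiv0,2,5\pmod7$, respectively. Each has $M=\epsilon^{-d}/7$ elements. Put $s(m)=2$ if $m_1\equiv1,2,3\pmod 7$, and $s(m)=1$ otherwise. Two facts are immediate:
\begin{itemize}
\item the hyperwords in $I_0$ are at distance at least $\epsilon$ from those in $I_1\cup I_2$;
\item every $\cR_m$ is at distance at least $\epsilon$ from the hyperwords in $I_{s(m)}$.
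\end{itemize}
Let $u_m=\epsilon^{-d}1_{\cR_m}$ and $Y_i^{(s)}=(Y_i(u_m))_{m\in I_s}$. Then $\E Y_i^{(s)}=P_sw_i$, where $P_s\in\mathbb R^{M\times K}$ has rows $\cA(u_m)'$, $m\in I_s$.

Suppose $f$ vanishes outside $\cR_m$, and let $s=s(m)$. We regress $Y_i(f)$ on $Y_i^{(0)}$, using $Y_i^{(s)}$ as the instrument. For a block $\cB$ of documents, define
\begin{equation}\label{iv}
\widehat G=\frac1{|\cB|}\sum_{i\in\cB}Y_i^{(s)}Y_i^{(0)\prime},\qquad
\widehat g=\frac1{|\cB|}\sum_{i\in\cB}Y_i^{(s)}Y_i(f),\qquad
T_\cB(f)=[\widehat G]_K^+\,\widehat g,
\end{equation}
where $[\cdot]_K$ is the best rank-$K$ approximation and $^+$ is the pseudo-inverse. Write $\Sigma_\cB=|\cB|^{-1}\sum_{i\in\cB}w_iw_i'$. The noiseless versions of $\widehat G$ and $\widehat g$ are $G=P_s\Sigma_\cB P_0'$ and $g=P_s\Sigma_\cB\cA(f)$. If $P_0$, $P_s$ and $\Sigma_\cB$ have rank $K$, then $G^+=(P_0')^+\Sigma_\cB^{-1}P_s^+$, so
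\begin{equation}\label{ident}
G^+g=H\cA(f),\qquad\text{where}\quad H=P_0(P_0'P_0)^{-1}.
\end{equation}
The right side depends on neither the instrument nor the block. We may therefore change instruments from one hyperword to the next, and take medians over blocks with different topic weights.

\subsection{Estimation of Topic Densities}

Fix a degree $p$, and let $\chi$ range over an orthonormal basis of the polynomials of degree at most $p$ in $L^2([0,1]^d)$. For a cube $Q=z_Q+[0,h]^d$, put $\chi_Q(z)=\chi((z-z_Q)/h)1_Q(z)$. Let $h_j=\epsilon2^{-j}$ for $0\le j\le J=\lceil d^{-1}\log_2(Nn)\rceil$. The algorithm has four steps.

\begin{enumerate}
\item {\it Local regression}: Split the documents uniformly at random into $B=\lceil8\log(Nn^4)\rceil$ blocks whose sizes differ by at most one. For each $j$, partition the hyperwords into cubes $Q$ of side $h_j$. With the median taken coordinate-wise, set
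\[
\widehat F_j(z)=\sum_{Q}\sum_\chi \operatorname*{median}_{\cB}\bigl\{T_\cB(h_j^{-d}\chi_Q)\bigr\}\,\chi_Q(z).
\]
\item {\it Bandwidth selection}: Given penalties $t_j$ and an order $\succeq$, let $\Delta_j=\max_{l\succeq j}(\|\widehat F_j-\widehat F_l\|_\infty-2t_l)_+$. Set $\widehat F=\widehat F_{\hat\jmath}$, where $\hat\jmath$ minimizes $\Delta_j+2t_j$.
\item {\it Vertex hunting}: Let $\cC$ be the set of points of a fine grid at which $\|\widehat F(z)\|\ge\tau$. Let $\hat\ell$ maximize $\min_{z\in\cC}\ell'\widehat F(z)$ over $\|\ell\|\le1$, and put $\hat\rho(z)=\widehat F(z)/\hat\ell'\widehat F(z)$. Among all matrices with $K$ columns from $\{\hat\rho(z):z\in\cC\}$, let $\widehat V$ maximize $\det(\widehat V'\widehat V)$.
\item {\it Normalization}: Divide the $k$th coordinate of $\widehat V^+\widehat F(z)$ by its integral over $\cZ$, and truncate the result to $[0,c_1]$. This is $\widehat\cA_k$. If any step is undefined, set $\widehat\cA_k\equiv1$ for all $k$.
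\end{enumerate}

{\bf Selection of tuning parameters}: Let $c_1,c_2$ be the constants in Assumptions~\ref{as:holder}--\ref{as:anchor} below. Suppose $\beta\in[\beta_0,p+1]$ for a given $\beta_0\in(0,1]$. We take a grid of mesh at most $(Nn)^{-1/\beta_0}$, and require
\begin{equation}\label{tuning}
Kdc_1(7\epsilon)^{\beta_0}\le c_2/2,\qquad \tau=c_2/(2c_1\sqrt{MK}).
\end{equation}
With a sufficiently large constant $C_*$, Step 2 may use either of two rules.
\begin{itemize}
\item {\it Unknown dependence}: $t_j=C_*h_j^\beta$, and $l\succeq j$ means $l\le j$. This uses neither $v$ nor $\eta$.
\item {\it Unknown smoothness}: $t_j=C_*\sigma(h_j)$, and $l\succeq j$ means $l\ge j$. This does not use $\beta$.
\end{itemize}

\section{Theoretical Properties}\label{sec:theory}

We fix $K\ge2$ and $d\ge1$, and use the loss
\[
\cL(\widehat\cA,\cA)=\min_\pi\max_{1\le k\le K}\sup_{z\in\cZ}|\widehat\cA_{\pi(k)}(z)-\cA_k(z)|,
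\]
where $\pi$ ranges over permutations.

\begin{assumption}[$\beta$-H\"older smoothness]\label{as:holder}
Each $\cA_k$ and its partial derivatives up to order $\lceil\beta\rceil-1$ are bounded by $c_1$. Those of order $\lceil\beta\rceil-1$ are H\"older continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $c_1$.
\end{assumption}

\begin{assumption}[Anchor point]\label{as:anchor}
For each $k$ there is a point $z_k$ with $\cA_k(z_k)\ge c_2$ and $\cA_l(z_k)=0$ for all $l\ne k$.
\end{assumption}

\begin{assumption}\label{as:W}
The matrix $\Sigma_W=n^{-1}\sum_iw_iw_i'$ satisfies $\lambda_{\min}(\Sigma_W)\ge c_3$.
\end{assumption}

These conditions follow from Assumptions 1--3 of \cite{agkl}, up to the values of the constants. Only the top-order H\"older constant is bounded there, but this bounds the $L^1$-norms of the Taylor polynomials of a density, and hence its derivatives. Any point of their anchor region is an anchor point. We do not need their lower bounds on the volume of the anchor regions, on $\sum_k\cA_k$, or on the overlap between topics.

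\subsection{Error Rate for Estimating Topic Densities}

In this subsection, \eqref{model}, \eqref{tuning} and Assumptions~\ref{as:var}--\ref{as:W} hold, $\beta\in[\beta_0,p+1]$, and $1\le N\le n^\kappa$ for a constant $\kappa$. The constants $c,C>0$ depend only on $(K,d,p,\beta_0,\kappa,\epsilon,c_0,\ldots,c_3)$ and, in Theorem~\ref{thm:UB}, on $C_*$. They do not depend on $n$, $N$, $v$ or $\eta$.

Let $F=H\cA$. Let $\widetilde F_j$ be its $L^2$-projection on the functions that are polynomials of degree at most $p$ on each cube of side $h_j$. The error of $\widehat F_j$ splits into two terms.

\begin{lemma}[Bias]\label{lem:bias}
The singular values of $P_0,P_1,P_2$ lie in $[c_2/2,\,c_1\sqrt{MK}]$, and $\|\widetilde F_j-F\|_\infty\le Ch_j^\beta$ for all $j$.
\end{lemma}

\begin{lemma}[Variance and dependence]\label{lem:var}
If $\sigma(1)\le c$, then with probability at least $1-Cn^{-3}$, $\|\widehat F_j-\widetilde F_j\|_\infty\le C\sigma(h_j)$ for all $0\le j\le J$.
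\end{lemma}

The net contributes nothing to the bias in Lemma~\ref{lem:bias}, since the hyperwords serve only as regressors and instruments. This is why the rate keeps improving for $\beta>1$. The next lemma is deterministic.

\begin{lemma}[Vertex hunting]\label{lem:vertex}
If $\|\widehat F-F\|_\infty+(Nn)^{-1}\le r\le c$, then $\cL(\widehat\cA,\cA)\le Cr$.
\end{lemma}

Combining the three lemmas gives the error rate.

\begin{theorem}\label{thm:UB}
Under the conditions of this subsection, with either bandwidth rule and for all large $n$, with probability at least $1-Cn^{-3}$,
\[
\cL(\widehat\cA,\cA)\le C\psi_n=C\inf_{0<h\le1}\Bigl\{h^\beta+\sqrt{\frac{v(h)\log n}{n}}+\min\bigl(\eta,\sqrt{v(h)v(1)}\,\bigr)\Bigr\}.
\]
\end{theorem}

\begin{corollary}\label{cor}
If $v(h)=b/(Nh^d)$ with $1\le b\le N$, then
\[
\psi_n\asymp\Bigl(\frac{b\log n}{Nn}\Bigr)^{\frac\beta{2\beta+d}}+\min\Bigl\{\eta,\Bigl(\frac bN\Bigr)^{\frac{2\beta}{2\beta+d}}\Bigr\}.
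\]
For the Cox processes in Lemma~\ref{lem:examples}(b), $\psi_n\asymp(\frac{\log n}{Nn})^{\frac{\beta}{2\beta+d}}+(\frac{\delta\log n}{n})^{\frac{\beta}{2\beta+\alpha}}+\delta$.
\end{corollary}

\subsection{Minimax Lower Bound and the Limit of Identifiability}

Let $\Phi=\Phi_{n,N}(\beta,v,\eta)$ be the collection of all topics, weights and document laws that satisfy \eqref{model} and Assumptions~\ref{as:var}--\ref{as:W}. In this subsection, $c_0,c_1$ are sufficiently large and $c_2,c_3$ are sufficiently small, in terms of $(K,d,\beta)$ only.

\begin{theorem}\label{thm:LB}
There are $c>0$ and $n_0$, depending only on $(K,d,\beta,\epsilon)$, such that for all $n\ge n_0$, $N\ge1$, admissible $v$ and $\eta\in[0,\infty]$,
\[
\inf_{\widehat\cA}\ \sup_{\Phi}\ \PP\bigl(\cL(\widehat\cA,\cA)\ge c\,\psi_n\bigr)\ge\frac13 .
\]
If $v(h)=1/(Nh^d)$ and $\eta=0$, the supremum may be restricted to PPTM.
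\end{theorem}

Thus Theorem~\ref{thm:UB} is optimal throughout its range, including the logarithmic factor. The least favorable topics satisfy the stronger conditions of \cite{agkl}, so imposing those conditions would not change the rate.

The quantity $\psi_\infty=\inf_h\{h^\beta+\vartheta(h)\}$ is what remains of $\psi_n$ in an infinite corpus. The next theorem explains it.

\begin{theorem}\label{thm:twin}
Let $\eta>0$, and let $N\ge1$ and an admissible $v$ be given. There are topic families $\cA^0,\cA^1$, not depending on $n$, with $\cL(\cA^0,\cA^1)\ge c\,\psi_\infty$ for some $c=c(K,d,\beta,\epsilon)>0$. Each comes with a prior on the weights and document laws such that:
\begin{itemize}
\item[(a)] each prior gives probability $1-O(1/n)$ to $\Phi$, uniformly in $(N,v,\eta)$;
\item[(b)] for every $n$, the corpus has the same distribution under the two priors;
\item[(c)] if $v(h)=1/(Nh^d)$, the first prior is supported on PPTM.
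\end{itemize}
\end{theorem}

{\bf Remark 2}: Take $v(h)=1/(Nh^d)$ and $\eta=\infty$. The hyperword frequencies have covariances $O(1/N)$, so one might expect a floor of $1/N$. The true floor $N^{-2\beta/(2\beta+d)}$ is larger. An average over a cube of side $h$ has standard deviation of order $(Nh^d)^{-1/2}$, so its covariance with a distant hyperword can reach $N^{-1}h^{-d/2}$. This can imitate a bump of height $h^\beta$ in the topics when $h\asymp N^{-2/(2\beta+d)}$.

\section{Discussion}\label{sec:disc}

We have determined the minimax rate of topic estimation when the Poisson assumption is replaced by moment bounds. Dependence between nearby embeddings only changes the variance term of a standard smoothing problem. Dependence between distant embeddings can be mistaken for variation in the topic weights, and it limits the accuracy to $\psi_\infty$.

Some questions remain. Our lower bound concerns the whole class with given $(v,\eta)$, and a subfamily may be easier. For instance, we do not know whether the term $b/N$ in Table~\ref{tab} is necessary within Poisson cluster processes. Our estimator adapts to the smoothness or to the dependence, and we do not claim both at once. We have also kept $K$ and $d$ fixed and treated the constants of the class as known. The net required by \eqref{tuning} is large unless $d$ is small, and we have not studied data-driven nets or the empirical performance of the method.

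\appendix
\section{Proofs of Theoretical Results}

\subsection{Proof of Lemma~\ref{lem:examples}}

We drop the index $i$. For a cluster $x$, write $x(f)=\sum_{z\in x}f(z)$.

\begin{lemma}\label{lem:cluster}
Consider a Poisson cluster process with $\E|Y|=1$ whose clusters have at most $N$ points. Let $\nu$ be the mean measure of the clusters. Then $\Cov(Y(f),Y(g))=N^{-2}\int x(f)x(g)\,\nu(dx)$, and
\[
\E(1+|Y|)^2\le5,\qquad \E\bigl[(1+|Y|)^2\{Y(f)-\E Y(f)\}^2\bigr]\le16\Var Y(f).
\]
\end{lemma}

\begin{proof}
By the Laplace functional of a Poisson process, the joint cumulant of $Y(f_1),\ldots,Y(f_r)$ is $N^{-r}\int\prod_jx(f_j)\,\nu(dx)$. Let $\xi=Y(f)-\E Y(f)$ and $\zeta=|Y|-1$. Since $x(1)\le N$, we have $\E\zeta^2\le\E|Y|=1$ and $\mathrm{cum}(\xi,\xi,\zeta,\zeta)\le\E\xi^2$. Hence
\[
\E\xi^2\zeta^2=\mathrm{cum}(\xi,\xi,\zeta,\zeta)+\E\xi^2\,\E\zeta^2+2(\E\xi\zeta)^2\le4\E\xi^2 .
\]
Now use $\E(2+\zeta)^2\le5$ and $(2+\zeta)^2\le8+2\zeta^2$.
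\end{proof}

Let $f$ be an $h$-probe, so that $\Omega(f^2)\le c_1h^{-d}$.

In case (a), $x(f)^2\le b\,x(f^2)$ gives $\Var Y(f)\le b\,\Omega(f^2)/N$, and Lemma~\ref{lem:cluster} yields Assumption~\ref{as:var}. For any bounded $f,g$, the bound $|x(g)|\le b\|g\|_\infty$ gives $|\Cov(Y(f),Y(g))|\le(b/N)\Omega(|f|)\|g\|_\infty$. If $f,g$ are separated and the diameters are less than $\epsilon$, then $x(f)x(g)=0$.

In case (b), apply Lemma~\ref{lem:cluster} conditionally on $\Lambda$. The left side of Assumption~\ref{as:var} is at most $32\,\Omega(f^2)/N+10\Var\Lambda(f)$. Integrating the covariance bound over the cube gives $\Var\Lambda(f)\le C\delta h^{-\alpha}$. For separated $f,g$, the covariance of $Y(f)$ and $Y(g)$ equals $\Cov(\Lambda(f),\Lambda(g))$, whose absolute value is at most $\delta\epsilon^{-\alpha}\|f\|_1\|g\|_1$.

In case (c), $|Y|=1$, and the matrix of maximal correlations has spectral norm at most $b$. Hence $\Var Y(f)\le bN^{-2}\sum_j\Var f(z_j)\le b\,\Omega(f^2)/N$. \qed

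\subsection{Proof of Lemma~\ref{lem:bias}}

Assumption~\ref{as:holder} implies
\begin{equation}\label{modulus}
|\cA_k(x)-\cA_k(y)|\le dc_1\|x-y\|^{\beta_0}.
\end{equation}
Fix $s$. For each $k$, some hyperword in $I_s$ lies entirely within distance $7\epsilon$ of $z_k$. The corresponding rows of $P_s$ form a matrix $\mathrm{diag}(\cA_k(z_k))+E$, where $\|E\|\le Kdc_1(7\epsilon)^{\beta_0}\le c_2/2$. Its smallest singular value is at least $c_2/2$. In particular these rows are distinct, and the same lower bound holds for $P_s$. The upper bound holds because the entries of $P_s$ lie in $[0,c_1]$.

It follows that $\|H\|\le2/c_2$. On each cube of side $h_j$, $F$ is therefore within $Ch_j^\beta$ of its Taylor polynomial, whose degree is at most $p$. The projection preserves this polynomial, and its operator norm in the sup-norm is at most $\sum_\chi\|\chi\|_\infty^2$. The claim follows. \qed

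\subsection{Proof of Lemma~\ref{lem:var}}

Since $N\le n^\kappa$, each block has at least $cn/\log n$ documents. Apply Hoeffding's inequality for sampling without replacement \cite{hoeffding} to each entry of $\Sigma_\cB$. With probability at least $1-Cn^{-3}$, all blocks satisfy $\lambda_{\min}(\Sigma_\cB)\ge c_3/2$. We condition on such a partition. The blocks are then independent. By Lemma~\ref{lem:bias}, each $G$ has rank $K$, and its $K$th singular value is at least $c_2^2c_3/8$.

Let $h\le\epsilon$, let $f$ be an $h$-probe, and let $u=u_m$ be separated from $f$. Write
\[
Y_i(f)Y_i(u)-\Omega_i(f)\Omega_i(u)=\{Y_i(f)-\Omega_i(f)\}Y_i(u)+\Omega_i(f)\{Y_i(u)-\Omega_i(u)\}.
\]
Here $|Y_i(u)|\le\epsilon^{-d}|Y_i|$, $|\Omega_i(f)|\le c_1$, and $u$ is an $\epsilon$-probe. By Assumption~\ref{as:var}, this difference has second moment at most $Cv(h)$. Its mean is $\Cov(Y_i(f),Y_i(u))$. By Assumption~\ref{as:cov} and the Cauchy--Schwarz inequality,
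\[
|\Cov(Y_i(f),Y_i(u))|\le c_0\min\bigl\{\epsilon^{-d}\eta,\sqrt{v(h)v(\epsilon)}\bigr\}\le C\vartheta(h),
\]
where we used $v(\epsilon)\le\epsilon^{-d}v(1)$.

Every product in \eqref{iv} is of this type. Since the documents are independent, $\E\|\widehat g-g\|^2\le C\sigma(h)^2$ and $\E\|\widehat G-G\|^2\le C\sigma(\epsilon)^2$. By Markov's inequality, with probability at least $3/4$,
\begin{equation}\label{goodblock}
\|\widehat g-g\|\le C\sigma(h)\qquad\text{and}\qquad\|\widehat G-G\|\le C\sigma(\epsilon).
\end{equation}
Note that $\sigma(\epsilon)\le\epsilon^{-d/2}\sigma(1)$ is small. On the event \eqref{goodblock}, Weyl's inequality gives $\|[\widehat G]_K^+\|\le C$, and also $\|[\widehat G]_K-G\|\le2\|\widehat G-G\|$. Wedin's bound \cite{wedin} states that
\begin{equation}\label{wedin}
\|X^+-X_0^+\|\le2\max\{\|X^+\|^2,\|X_0^+\|^2\}\,\|X-X_0\|
\end{equation}
for any two matrices of the same size. Together with \eqref{ident}, $\|g\|\le C$ and $\sigma(\epsilon)\le\sigma(h)$, it yields $\|T_\cB(f)-H\cA(f)\|\le C\sigma(h)$.

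By Hoeffding's inequality, more than half of the blocks satisfy \eqref{goodblock}, except with probability $e^{-B/8}\le(Nn^4)^{-1}$. In that case each coordinate of the median is within $C\sigma(h)$ of the corresponding coordinate of $H\cA(f)$.

Step 1 uses at most $CNn$ functions $h_j^{-d}\chi_Q$. Each is a bounded multiple of an $h_j$-probe, and $H\cA(h_j^{-d}\chi_Q)$ is the coefficient of $\chi_Q$ in $\widetilde F_j$. A union bound completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:vertex}}

By Lemma~\ref{lem:bias}, the singular values of $H$ lie in $[1/(c_1\sqrt{MK}),\,2/c_2]$. Hence $\|F(z_k)\|\ge2\tau$. Let $z_k^*$ be a grid point nearest to $z_k$, and let $e_k$ be the $k$th standard basis vector. By \eqref{modulus},
\begin{equation}\label{nearanchor}
\|\cA(z_k^*)-\cA_k(z_k)e_k\|\le Cr,
\end{equation}
so $z_k^*\in\cC$ when $r$ is small.

We first control the normalization. Let $\ell_0=P_0{\bf 1}_K/\|P_0{\bf 1}_K\|$. Since $P_0'H=I_K$, every $z\in\cC$ satisfies
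\[
\ell_0'F(z)=\frac{\sum_k\cA_k(z)}{\|P_0{\bf 1}_K\|}\ge c\|F(z)\|\ge c\tau/2 .
\]
By the optimality of $\hat\ell$, both $\hat\ell'\widehat F$ and $\hat\ell'F$ are bounded below by a positive constant on $\cC$. Evaluating at $z_k^*$ shows that $\gamma_k=\hat\ell'He_k$ lies in $[c,C]$. Put $\Gamma=\mathrm{diag}(\gamma_k)$ and $V=H\Gamma^{-1}$. The singular values of $V$ lie in $[c,C]$, and uniformly on $\cC$,
\[
\hat\rho(z)=V\pi(z)+O(r),\qquad\text{where}\quad\pi(z)=\frac{\Gamma\cA(z)}{{\bf 1}_K'\Gamma\cA(z)} .
\]
Each $\pi(z)$ is a probability vector, and $\pi(z_k^*)=e_k+O(r)$ by \eqref{nearanchor}.

Next, take any $K$ points of $\cC$, and let $\Pi=[\pi_1,\ldots,\pi_K]$ collect their vectors $\pi(z)$. The determinant in Step 3 equals $\det(V'V)\det(\Pi)^2+O(r)$. Comparing with the points $z_k^*$, we see that the maximizer has $\det(\Pi)^2\ge1-Cr$. By Hadamard's inequality,
\[
1-Cr\le\prod_{j}\|\pi_j\|^2\le\prod_j\max_k\pi_j(k).
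\]
So each $\pi_j$ is within $Cr$ of a standard basis vector. These basis vectors are distinct, for otherwise $\det\Pi=O(r)$. After relabeling, $\widehat V=V+O(r)$.

Finally, \eqref{wedin} gives $\widehat V^+\widehat F(z)=\Gamma\cA(z)+O(r)$ uniformly on $\cZ$. The $k$th coordinate integrates to $\gamma_k+O(r)$, so the ratio in Step 4 is $\cA_k(z)+O(r)$. Truncation does not increase the error. \qed

\subsection{Proofs of Theorem~\ref{thm:UB} and Corollary~\ref{cor}}

The loss never exceeds $c_1$, so we may assume that $\psi_n$ is below a small constant. Since $\psi_n\ge\sigma(1)\ge(Nn)^{-1/2}$, Lemma~\ref{lem:var} applies. On its event,
\[
\|\widehat F_j-F\|_\infty\le C_*\{h_j^\beta+\sigma(h_j)\}=:t_j+r_j .
\]
Under either rule, $l\succeq j$ implies $t_l\ge t_j$ and $r_l\le r_j$. Hence $\Delta_j\le2r_j$. For any $j$, one of $j\succeq\hat\jmath$ and $\hat\jmath\succeq j$ holds, so
\[
\|\widehat F_{\hat\jmath}-\widehat F_j\|_\infty\le(\Delta_{\hat\jmath}+2t_{\hat\jmath})+(\Delta_j+2t_j)\le4(t_j+r_j).
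\]
Therefore $\|\widehat F-F\|_\infty\le5C_*\min_j\{h_j^\beta+\sigma(h_j)\}$.

Choose $h$ with $h^\beta+\sigma(h)\le2\psi_n<1$. By \eqref{adm}, $h^d\ge1/(Nn)$, so some $j\le J$ has $\epsilon h/2\le h_j\le h$. By \eqref{adm} again, $\sigma(h_j)\le(2/\epsilon)^{d/2}\sigma(h)$. Thus $\|\widehat F-F\|_\infty\le C\psi_n$, and Lemma~\ref{lem:vertex} proves the theorem.

For the corollary, note that admissible profiles are continuous. Let $h_\circ,h_\dagger\le1$ be the solutions of
\[
h_\circ^\beta=\sqrt{v(h_\circ)\log(n)/n},\qquad h_\dagger^\beta=\vartheta(h_\dagger),
\]
with $h_\dagger=0$ if $\eta=0$. Both right sides are non-increasing functions, so
\begin{equation}\label{cross}
\max\{h_\circ,h_\dagger\}^\beta\le\psi_n\le3\max\{h_\circ,h_\dagger\}^\beta,\qquad h_\dagger^\beta\le\psi_\infty\le2h_\dagger^\beta .
\end{equation}
Solving the two equations gives the stated rates. In the Cox case, $\vartheta\equiv\delta$ because $v(1)\ge\delta$. \qed

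\subsection{Proof of Theorem~\ref{thm:LB}}\label{sec:LBproof}

In this subsection and the next, constants denoted by $C$ depend only on $(K,d,\beta)$.

\medskip\noindent{\bf Step 1}: Construction of the topics.

Let $g_1,\ldots,g_K$ be smooth $[0,1]$-valued functions of the first coordinate. We take them to be translates of each other, with disjoint supports in $(0,1/2)$, each equal to $1$ on an interval. Set
\[
\cA^0_k=1-\sum_lg_l+Kg_k .
\]
These are densities bounded by $K$. They equal $1$ on the slab $\cZ_+$ where the first coordinate is at least $1/2$, and $\cA^0=Ke_k$ on $\{g_k=1\}$.

Fix smooth functions $\varphi^+,\varphi^-$ with values in $[0,1]$, maximum $1$, disjoint compact supports in $(0,1)^d$, and a common integral $\iota$. For a cube $Q\subset\cZ_+$ of side $h$, let $\varphi_Q^\pm$ be their rescalings to $Q$, and let $\varphi_Q=\varphi_Q^+-\varphi_Q^-$.

We will add $\pm\theta\varphi_Q$ to some of the topics, with $\theta\le\min\{h^\beta,1/2\}$. The results are densities bounded by $K$ that satisfy Assumptions~\ref{as:holder}--\ref{as:anchor}. They keep the anchor regions $\{g_k=1\}$, are at least $1/2$ on $\cZ_+$, and sum to at least $K/2$. Hence they also meet the conditions on the topics in \cite{agkl}. Because of the anchor regions, the loss between two such families is attained at the identity permutation.

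\medskip\noindent{\bf Step 2}: Construction of documents with a given variance profile.

For $h<\epsilon$, put
\begin{equation}\label{mu}
a=v(h),\qquad b=\lfloor Nh^da\rfloor\in[1,N],\qquad \mu=N\iota h^d/b\in[\iota/a,\,2\iota/a].
\end{equation}
A \emph{burst} of type $(Q,\pm)$ consists of $b$ independent points with density $\varphi_Q^\pm/(\iota h^d)$. A Poisson$(\mu)$ number of independent bursts of this type has intensity $N\varphi_Q^\pm$.

Take non-overlapping cubes $Q\subset\cZ_+$ of side $h$. Superpose a Poisson process and independent Poisson numbers of bursts of each type, with means at most $2\mu$. Suppose the total intensity is $N\Omega$ for a density $\Omega\le K$. We call this a \emph{burst process}. It is a Poisson process when $b=1$.

Its clusters have diameter less than $\epsilon$, so Assumption~\ref{as:cov} holds with $\eta=0$. If $f$ is an $r$-probe, then
\[
\sum_{Q,\pm}\varphi_Q^\pm(f)^2\le\|f\|_1\max_Q\int_Q|f|\le\min\{1,(h/r)^d\}.
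\]
By Lemma~\ref{lem:cluster}, \eqref{mu} and \eqref{adm},
\[
\Var Y(f)\le\frac{\Omega(f^2)}N+\frac2\mu\sum_{Q,\pm}\varphi_Q^\pm(f)^2\le\frac K{Nr^d}+Cv(h)\min\{1,(h/r)^d\}\le Cv(r).
\]
Using Lemma~\ref{lem:cluster} again, every burst process satisfies Assumption~\ref{as:var} with a constant $C$.

\medskip\noindent{\bf Step 3}: The lower bound $ch_\circ^\beta$.

Take $h=h_\circ$. By \eqref{adm}, $h^{2\beta+d}\le\log(n)/n$. For large $n$, we therefore have $h<\epsilon$, and $\cZ_+$ contains non-overlapping cubes $Q_1,\ldots,Q_m$ of side $h$ with $\log m\ge c\log n$. Let the $w_i$ cycle through $e_1,\ldots,e_K$, and put $\Omega_i^0=w_i'\cA^0$.

Under hypothesis $0$, document $i$ consists of a Poisson process with intensity $N(\Omega_i^0-\sum_{l,\pm}\varphi^\pm_{Q_l})\ge0$ and Poisson$(\mu)$ bursts of each type. Under hypothesis $j\in\{1,\ldots,m\}$, the means for the types $(Q_j,\pm)$ are changed to $\mu(1\pm\theta)$, where $\theta=c_*h^\beta$ and $c_*\le1/2$. The topics then become $\cA_k^0+\theta\varphi_{Q_j}$. All of these hypotheses lie in $\Phi$, and their topics are at least $\theta$ apart.

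The Kullback--Leibler divergence of Poisson$(\mu(1\pm\theta))$ from Poisson$(\mu)$ is at most $\mu\theta^2$. By data processing, the laws $\mathcal P_j$ of the corpus satisfy
\[
KL(\mathcal P_j,\mathcal P_0)\le2n\mu\theta^2\le4\iota c_*^2\,nh^{2\beta}/a=4\iota c_*^2\log n .
\]
By Fano's inequality, any test among the $m$ hypotheses has maximal error probability at least $1-(4\iota c_*^2\log n+\log2)/\log m$. This exceeds $1/2$ for small $c_*$ and large $n$. Since $\cL$ obeys the triangle inequality, every estimator has loss at least $\theta/2$ with probability at least $1/2$ under some hypothesis.

If $v(h)=1/(Nh^d)$ and $\eta=0$, then $b=1$ and $h_\dagger=0$. With \eqref{cross}, this proves the claim about PPTM.

\medskip\noindent{\bf Step 4}: The lower bound $ch_\dagger^\beta$.

Let $\eta>0$. We use Theorem~\ref{thm:twin}, whose proof below relies only on Steps 1--2. Any estimator is at distance at least $\cL(\cA^0,\cA^1)/2$ from $\cA^0$ or from $\cA^1$. Under the common law of the corpus, one of these events has probability at least $1/2$. Averaging over the corresponding prior, it has probability at least $1/2-O(1/n)$ at some element of $\Phi$. Together with Step 3 and \eqref{cross}, this proves the theorem. \qed

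\subsection{Proof of Theorem~\ref{thm:twin}}

We construct one random document together with two latent variables $U_0$ and $U_1$. Conditioning on $U_0$ gives a model with topics $\cA^0$. Conditioning on $U_1$ gives a model with different topics.

\medskip\noindent{\bf Step 1}: The first model.

Take $h=\epsilon h_\dagger/2$ and $t=h^\beta$, so that $t\ge(\epsilon/2)^\beta\psi_\infty/2$ by \eqref{cross}. Define $a,b,\mu$ by \eqref{mu}. Since $t\le\vartheta(h_\dagger)\le\vartheta(h)$ and $v(1)\le\min\{1,a\}$,
\begin{equation}\label{tfacts}
t\le\min\{1,\sqrt a,\eta\},\qquad t^2/a\le\min\{v(1),t\}.
\end{equation}
Fix one cube $Q\subset\cZ_+$ of side $h$, and write $\varphi^\pm,\varphi$ for $\varphi_Q^\pm,\varphi_Q$. Let $X_+,X_-$ be independent Poisson$(\mu)$ variables, and put
\[
S=\mathrm{sign}(X_+-X_-),\qquad q=\PP(S\ne0)\le\min\{1,2\mu\},\qquad\omega=\frac{\E|X_+-X_-|}{2\mu}.
\]
The second and fourth moments of $X_+-X_-$ are $2\mu$ and $2\mu+12\mu^2$. H\"older's inequality gives $\omega\ge(1+6\mu)^{-1/2}$, so $\omega\ge t/C$ by \eqref{mu} and \eqref{tfacts}. Let $L=\lceil4\omega/t\rceil$. Then
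\begin{equation}\label{Lfacts}
\frac{4\omega}t\le L\le\frac{C\omega}t,\qquad\frac{\min\{1,\mu\}}{L^2}\le\frac{7\mu t^2}{16}\le\frac{Ct^2}a .
\end{equation}

Write $\bar\cA=(\cA_1^0+\cA_2^0)/2$ and $D=(\cA_1^0-\cA_2^0)/2$. Let $w(x)=(\frac{1+x}2,\frac{1-x}2,0,\ldots,0)'$ and $x_j=2j/L-1$. Draw $U_0$ uniformly from $\{0,\ldots,L\}$, independently of $X_\pm$. The document consists of $X_\pm$ bursts of type $(Q,\pm)$ and a conditionally independent Poisson process with intensity
\[
N(\bar\cA+x_{U_0}D-\varphi^+-\varphi^-)\ge0 .
\]
Given $U_0=j$, it is a burst process with topics $\cA^0$ and weight $w(x_j)$. Moreover,
\begin{equation}\label{condmean}
\E[Y(f)\mid U_0,X_+,X_-]=\bar\cA(f)+x_{U_0}D(f)+\sum_\pm\Bigl(\frac{X_\pm}\mu-1\Bigr)\varphi^\pm(f).
\end{equation}

\medskip\noindent{\bf Step 2}: The second model.

Define
\[
p_+(j)=\frac{(L-j)(j+1)}{(L+1)^2},\qquad p_-(j)=\frac{j(L-j+1)}{(L+1)^2},\qquad\lambda=\frac L{(L+1)^2}.
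\]
These satisfy $p_+(L)=p_-(0)=0$ and
\begin{equation}\label{balance}
p_+(j-1)=p_-(j),\qquad p_-(j)-p_+(j)=\lambda x_j .
\end{equation}
If $S=\pm1$, set $U_1=U_0\pm1$ with probability $p_\pm(U_0)$, using fresh randomness. In all other cases set $U_1=U_0$. By \eqref{balance}, for each of the three values of $S$,
\[
\sum_{l=0}^L\PP(U_1=j\mid U_0=l,X_+,X_-)=1+\lambda x_jS .
\]
For example, when $S=1$ the sum is $p_+(j-1)+1-p_+(j)$. As $\E S=0$, $U_1$ is uniform. Given $U_1=j$, the pair $(X_+,X_-)$ has density $1+\lambda x_jS\le2$ with respect to its original law.

Write $\E_j$ for expectation given $U_1=j$. By symmetry, $\E[X_\pm S]=\pm\mu\omega$. Also, $\PP(U_0=j\pm1\mid U_1=j)=qp_\pm(j)/2$ by \eqref{balance}. Therefore
\[
\E_j[X_\pm/\mu]=1\pm\lambda\omega x_j,\qquad \E_j[x_{U_0}]=\varrho x_j,\qquad\text{where}\quad\varrho=1-\frac q{(L+1)^2}\in[3/4,1].
\]
Given $(U_0,X_+,X_-)$, the document is independent of $U_1$. So \eqref{condmean} yields
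\[
\E_jY(f)=\bar\cA(f)+\varrho x_j(D+\theta\varphi)(f),\qquad\text{where}\quad\theta=\lambda\omega/\varrho .
\]
This is \eqref{model} with weight $w(\varrho x_j)$ and topics
\[
\cA_1^1=\cA_1^0+\theta\varphi,\qquad\cA_2^1=\cA_2^0-\theta\varphi,\qquad\cA_k^1=\cA_k^0\quad(k\ge3).
\]
Since $1/(4L)\le\lambda\le1/L$, \eqref{Lfacts} gives $t/C\le\theta\le t/3$. These topics are thus of the form allowed in Section~\ref{sec:LBproof}, and $\cL(\cA^0,\cA^1)=\theta\ge c\psi_\infty$.

\medskip\noindent{\bf Step 3}: Verification of Assumption~\ref{as:var} given $U_1=j$.

Both latent variables are uniform and $|U_0-U_1|\le1$. Hence every nonnegative random variable $R$ satisfies
\begin{equation}\label{dominate}
\E_jR\le\sum_{l:|l-j|\le1}\E[R\mid U_0=l].
\end{equation}
In particular $\E_j(1+|Y|)^2\le15$. Let $f$ be an $r$-probe. Since the document is a burst process given $U_0$, \eqref{dominate} implies
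\begin{equation}\label{first}
\E_j\bigl[(1+|Y|)^2\{Y(f)-(\bar\cA+x_{U_0}D)(f)\}^2\bigr]\le Cv(r).
\end{equation}

Next we replace $x_{U_0}$ by $x_j$. Let $|Y^\circ|$ be the number of points in the Poisson part, divided by $N$. Since $b\le N$,
\[
(1+|Y|)1\{S\ne0\}\le(2+|Y^\circ|)(X_++X_-),
\]
and the two factors on the right are independent given $U_0$. We use this bound when $\mu\le1$, and Lemma~\ref{lem:cluster} when $\mu>1$, to get
\[
\E\bigl[(1+|Y|)^21\{S\ne0\}\mid U_0\bigr]\le C\min\{1,\mu\}.
\]
On $\{U_1=j\}$ we have $|x_{U_0}-x_j|\le(2/L)1\{S\ne0\}$. By \eqref{dominate}, \eqref{Lfacts} and \eqref{tfacts},
\begin{equation}\label{second}
\E_j\bigl[(1+|Y|)^2(x_{U_0}-x_j)^2\bigr]\le Ct^2/a\le Cv(r).
\end{equation}
As $|D(f)|\le K$, \eqref{first} remains true with the constant center $(\bar\cA+x_jD)(f)$. By Jensen's inequality, this center is within $C\sqrt{v(r)}$ of $\E_jY(f)$. Since $\E_j(1+|Y|)^2\le15$, Assumption~\ref{as:var} follows.

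\medskip\noindent{\bf Step 4}: Verification of Assumption~\ref{as:cov} given $U_1=j$.

Let $f,g$ be separated. At least one of them vanishes on $Q$, because $h<\epsilon$. Hence $Y(f)$ and $Y(g)$ are independent given $(U_0,U_1,X_+,X_-)$. Their covariance given $U_1=j$ is therefore that of their conditional means \eqref{condmean}, and at most one of these means involves $X_\pm$. By \eqref{second} and the density bound in Step 2,
\[
\Var(x_{U_0}\mid U_1=j)\le Ct^2/a,\qquad\Var(X_\pm/\mu\mid U_1=j)\le2/\mu\le Ca .
\]
The functions $D$ and $\varphi^\pm$ are bounded by $K$. The Cauchy--Schwarz inequality and \eqref{tfacts} give
\[
|\Cov(Y(f),Y(g)\mid U_1=j)|\le C(t^2/a+t)\|f\|_1\|g\|_1\le C\eta\|f\|_1\|g\|_\infty .
\]

\medskip\noindent{\bf Step 5}: The two priors.

For each $k\ge3$, let $\lfloor n/K\rfloor$ documents be Poisson processes with weight $e_k$. Let the remaining documents, at least $2n/K$ of them, be independent copies of the construction above. The first prior draws their variables $U_0$, and assigns the corresponding weights and conditional laws. The second prior does the same with $U_1$. Both give the corpus its unconditional law, which proves (b). If $v(h)=1/(Nh^d)$, then $b=1$, which proves (c).

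For (a), only Assumption~\ref{as:W} remains. Let $x$ be $x_{U_0}$ or $\varrho x_{U_1}$. Then $\E x=0$ and $\E x^2\ge3/16$. The upper-left $2\times2$ block of $\E[w(x)w(x)']$ has eigenvalues $1/2$ and $\E x^2/2\ge3/32$. The matrix $\Sigma_W$ is block diagonal, so Chebyshev's inequality gives $\lambda_{\min}(\Sigma_W)\ge1/(8K)$ with probability at least $1-C/n$. \qed

\begin{thebibliography}{99}\small
\bibitem{agm} S. Arora, R. Ge and A. Moitra (2012). Learning topic models---going beyond SVD. \emph{Proceedings of FOCS}.
\bibitem{agkl} M. Austern, Y. Guo, Z. T. Ke and T. Liu (2025). Poisson-process topic model for integrating knowledge from pre-trained language models. arXiv:2503.17809.
\bibitem{blei} D. Blei, A. Ng and M. Jordan (2003). Latent Dirichlet allocation. \emph{J. Mach. Learn. Res.} 3.
\bibitem{dp} M.-H. Descary and V. M. Panaretos (2019). Functional data analysis by matrix completion. \emph{Ann. Statist.} 47.
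\bibitem{fks} J. Fan, Z. T. Ke and Z. Shi (2026). Optimal demixing of nonparametric densities. arXiv:2603.27457.
\bibitem{gl} A. Goldenshluger and O. Lepski (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. \emph{Ann. Statist.} 39.
\bibitem{hoeffding} W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58.
\bibitem{humbert} P. Humbert, B. Le Bars, L. Minvielle and N. Vayatis (2020). Robust kernel density estimation with median-of-means principle. arXiv:2006.16590.
\bibitem{kw} Z. T. Ke and M. Wang (2024). Using SVD for topic modeling. \emph{J. Amer. Statist. Assoc.} 119.
\bibitem{lp} G. Last and M. Penrose (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.
\bibitem{madansky} A. Madansky (1964). Instrumental variables in factor analysis. \emph{Psychometrika} 29.
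\bibitem{madsen} R. Madsen, D. Kauchak and C. Elkan (2005). Modeling word burstiness using the Dirichlet distribution. \emph{Proceedings of ICML}.
\bibitem{minsker} S. Minsker (2015). Geometric median and robust estimation in Banach spaces. \emph{Bernoulli} 21.
\bibitem{reiersol} O. Reiers{\o}l (1950). Identifiability of a linear relation between variables which are subject to error. \emph{Econometrica} 18.
\bibitem{stein} C. Stein (1986). \emph{Approximate Computation of Expectations}. Institute of Mathematical Statistics.
\bibitem{wedin} P.-\AA. Wedin (1973). Perturbation theory for pseudo-inverses. \emph{BIT} 13.
\bibitem{winter} M. E. Winter (1999). N-FINDR: an algorithm for fast autonomous spectral end-member determination in hyperspectral data. \emph{Proceedings of SPIE} 3753.
\end{thebibliography}

\end{document}
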